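# When Is the Anchor Needed? Strong Convergence of Preconditioned Proximal Point Algorithms with Convolutional Priors for Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reason for introducing the Halpern-type preconditioned proximal point (HPPP) algorithm was that the unanchored method (PPP) may converge only weakly. The known examples of this failure are abstract, and they do not show whether it can occur in image restoration. We decide this question for two-layer convolutional priors with a monotone, piecewise analytic activation on the infinite pixel lattice. If the activation has equal left and right vanishing orders at every point, as leaky ReLU and softplus do, then PPP converges strongly whenever a primal-dual solution exists, and it has the same limit as HPPP. For every other activation, including ReLU, we give an inpainting problem with five $3\times3$ filters on which PPP does not even converge uniformly, for an open dense set of initial images. Periodically restarted HPPP fails on the same problem.

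## 1. Introduction

Image restoration (IR) from an observation $\mathbf b$ is commonly posed as

$$\min_{\mathbf x\in\mathcal X}\ \lambda f(\mathbf x)+g(\mathbf K\mathbf x),\qquad f(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf b\|^2. \tag{1.1}$$

Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, the degradation $\mathbf A$ and the operator $\mathbf K:\mathcal X\to\mathcal Y$ are bounded and linear, $g$ is proper, convex and lower semicontinuous, and $\lambda>0$. The primal-dual solutions $\mathbf u=(\mathbf x,\mathbf y)$ are the zeros of

$$\mathcal A=\begin{pmatrix}\lambda\nabla f&\mathbf K^*\\-\mathbf K&\partial g^*\end{pmatrix}. \tag{1.2}$$

The Chambolle–Pock (CP) method [11] iterates $\mathcal T=(\mathcal M+\mathcal A)^{-1}\mathcal M$ for a preconditioner $\mathcal M$. Bredies et al. [7] allowed $\mathcal M$ to be semidefinite, which also covers Douglas–Rachford splitting (DRS). Their degenerate preconditioned proximal point (PPP) method converges weakly when $\mathcal A$ has a zero.

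For general operators, weak convergence cannot be improved. Counterexamples were given by Genel and Lindenstrauss [15] for averaged iterations, by Baillon [1] for gradient flows, by Güler [17] for the proximal point method, by Hundal [18] for alternating projections, and by Bùi and Combettes [10] for DRS. Recently, Bauschke and Tung [5, 6] gave examples whose Cesàro means also fail to converge strongly.

On the positive side, strong convergence is known for odd operators [2], for PPP with linear $\mathcal A$ [4], and for forward-backward splitting with certain penalties that separate in an orthonormal basis [12, 13]. These results do not cover a nonlinear term $g(\mathbf K\mathbf x)$ with general $\mathbf K$ and $\mathbf b$.

Zhang, Zhang, and Wang [22] obtained strong convergence by adding an anchor $\mathbf a$. Under standard conditions on $\mu_k$, their HPPP iteration

$$\mathbf u^{k+1}=\mu_{k+1}\mathbf a+(1-\mu_{k+1})\mathcal T\mathbf u^k \tag{1.3}$$

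converges strongly to the $\mathcal M$-projection of $\mathbf a$ onto $\operatorname{zer}\mathcal A$. They use Hundal's cone to show that PPP can fail, and they apply HPPP to total variation (TV) and to convolutional denoisers, following the Plug-and-Play [21] and RED [20] approaches.

There is a gap between that counterexample and these applications. Hundal's cone has infinitely many specially chosen generators, whereas a convolutional network has finitely many weights, shared by all pixels. We therefore ask: *can PPP with a convolutional prior fail to converge strongly, and for which networks?* We answer this for the two-layer priors that underlie convex ridge regularizers [16] and their gradient step denoisers [19]. The contributions are the following.

1. **Strong convergence without an anchor.** If the activation is *balanced* (Definition 2.2), PPP converges strongly to the $\mathcal M$-projection of its initial point, for all filters, biases, degradations and data with $\operatorname{zer}\mathcal A\ne\emptyset$. For (1.1), this extends the conclusion of [4] to nonlinear priors.
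2. **A converse with five filters.** For every activation that is not balanced, strong convergence fails for one fixed filter bank and one fixed inpainting mask. For generic initial images, an error of nonvanishing contrast travels through the missing pixels to infinity. We know of no earlier counterexample whose prior is a finite convolutional network.
3. **Consequences.** Restarted HPPP with a fixed period fails on the same problem. With TV, PPP converges strongly under strict complementarity.

Section 2 introduces the algorithm and the priors. Section 3 proves the main theorem, Section 4 gives examples, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2. Preliminaries

Standard facts from convex analysis can be found in [3]. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Preconditioned proximal point

Let $\tau,s>0$ satisfy $\tau s\|\mathbf K\|^2\le1$, and put

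$$\mathcal M=\begin{pmatrix}\tau^{-1}I&-\mathbf K^*\\-\mathbf K&s^{-1}I\end{pmatrix},\qquad \langle\mathbf u,\mathbf u'\rangle_{\mathcal M}=\langle\mathcal M\mathbf u,\mathbf u'\rangle .$$

Then $\mathcal T(\mathbf x,\mathbf y)=(\mathbf d,\mathbf h)$, where

$$\mathbf d=\operatorname{prox}_{\tau\lambda f}(\mathbf x-\tau\mathbf K^*\mathbf y),\qquad \mathbf h=\operatorname{prox}_{sg^*}\big(\mathbf y-s\mathbf K\mathbf x+2s\mathbf K\mathbf d\big).$$

The vectors $\mathbf x-\tau\mathbf K^*\mathbf y$ and $\mathbf y-s\mathbf K\mathbf x$ are multiples of the components of $\mathcal M\mathbf u$. Hence

$$\|\mathcal T\mathbf u-\mathcal T\mathbf u'\|\le C\|\mathbf u-\mathbf u'\|_{\mathcal M}. \tag{2.1}$$

The $\mathcal M$-projection of $\mathbf a$ is the minimizer of $\|\cdot-\mathbf a\|_{\mathcal M}$ on $\operatorname{zer}\mathcal A=\operatorname{Fix}\mathcal T$. We study PPP with a constant relaxation parameter $\eta\in(0,2)$:

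$$\mathbf u^{k+1}=(1-\eta)\mathbf u^k+\eta\,\mathcal T\mathbf u^k,\qquad \mathbf u^k=(\mathbf x^k,\mathbf y^k). \tag{2.2}$$

Write $\mathbf p^k=(\mathbf d^k,\mathbf h^k)=\mathcal T\mathbf u^k$ and $\mathbf r^k=\mathbf u^k-\mathbf p^k$. The inclusion $\mathcal M\mathbf r^k\in\mathcal A\mathbf p^k$ reads

$$\mathcal M\mathbf r^k=\big(\lambda\nabla f(\mathbf d^k)+\mathbf K^*\mathbf h^k,\ \mathbf w^k-\mathbf K\mathbf d^k\big),\qquad P^k:=(\mathbf w^k,\mathbf h^k)\in\operatorname{gra}\partial g. \tag{2.3}$$

For $P=(\mathbf w,\mathbf h)$ and $\tilde P=(\tilde{\mathbf w},\tilde{\mathbf h})$ in $\operatorname{gra}\partial g$, let

$$\rho(P,\tilde P)=\langle\mathbf w-\tilde{\mathbf w},\mathbf h-\tilde{\mathbf h}\rangle\ge0.$$

For $\mathbf p=(\mathbf d,\mathbf h)$ and $\mathbf u=(\mathbf x,\mathbf y)$ with $\mathbf h,\mathbf y\in\operatorname{dom}g^*$, the primal-dual gap is

$$\mathcal G(\mathbf p,\mathbf u)=\big[\lambda f(\mathbf d)+\langle\mathbf K\mathbf d,\mathbf y\rangle-g^*(\mathbf y)\big]-\big[\lambda f(\mathbf x)+\langle\mathbf K\mathbf x,\mathbf h\rangle-g^*(\mathbf h)\big].$$

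It is convex in $\mathbf p$. The following facts are standard.

**Lemma 2.1.** *Let $\{\mathbf u^k\}$ and $\{\tilde{\mathbf u}^k\}$ be generated by (2.2). Then*

$$\begin{aligned}\|\mathbf u^k-\tilde{\mathbf u}^k\|_{\mathcal M}^2-\|\mathbf u^{k+1}-\tilde{\mathbf u}^{k+1}\|_{\mathcal M}^2={}&\eta(2-\eta)\|\mathbf r^k-\tilde{\mathbf r}^k\|_{\mathcal M}^2\\&+2\eta\lambda\|\mathbf A(\mathbf d^k-\tilde{\mathbf d}^k)\|^2+2\eta\,\rho(P^k,\tilde P^k),\end{aligned} \tag{2.4}$$

$$\sup_k\big(\|\mathbf u^k-\tilde{\mathbf u}^k\|+\|\mathbf p^k-\tilde{\mathbf p}^k\|\big)\le C\|\mathbf u^0-\tilde{\mathbf u}^0\|, \tag{2.5}$$

*and, for every $\mathbf u\in\mathcal X\times\operatorname{dom}g^*$,*

$$\|\mathbf u^{k+1}-\mathbf u\|_{\mathcal M}^2\le\|\mathbf u^k-\mathbf u\|_{\mathcal M}^2-2\eta\,\mathcal G(\mathbf p^k,\mathbf u)-\eta(2-\eta)\|\mathbf u^k-\mathbf p^k\|_{\mathcal M}^2. \tag{2.6}$$

*Proof.* Expand the squares using $\mathbf u^{k+1}=\mathbf u^k-\eta\mathbf r^k$ and $\mathbf u^k=\mathbf p^k+\mathbf r^k$, and insert (2.3). The terms containing $\mathbf K$ cancel, which gives (2.4).

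By (2.1) and (2.4), $\|\mathbf p^k-\tilde{\mathbf p}^k\|\le C\|\mathbf u^0-\tilde{\mathbf u}^0\|$. Since $|1-\eta|<1$, (2.5) follows from (2.2).

Finally, (2.3) and the subgradient inequalities for $f$ and $g^*$ give $\langle\mathbf r^k,\mathbf p^k-\mathbf u\rangle_{\mathcal M}\ge\mathcal G(\mathbf p^k,\mathbf u)$. Expanding $\|\mathbf u^{k+1}-\mathbf u\|_{\mathcal M}^2$ as before yields (2.6). ∎

### 2.2. Convolutional priors

Images belong to $\mathcal X=\ell^2(\mathbb Z^2;\mathbb R^{n_c})$. *Uniform* convergence means convergence in the supremum norm over all pixels and channels, and it follows from strong convergence. A *filter bank* $\mathbf W:\mathcal X\to\ell^2(\mathbb Z^2;\mathbb R^{n_f})$ is a convolution with finitely supported kernels.

**Definition 2.2.** An *activation* is a nondecreasing Lipschitz function $\sigma:\mathbb R\to\mathbb R$ that is piecewise analytic. This means that finitely many points split $\mathbb R$ into closed intervals, on each of which $\sigma$ agrees with a function analytic near that interval.

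The *orders* $\nu_\pm(t)\in\{1,2,\dots,\infty\}$ are defined by $|\sigma(t\pm h)-\sigma(t)|\sim c_\pm h^{\nu_\pm(t)}$ as $h\downarrow0$, with $c_\pm>0$. The order is $\infty$ if $\sigma$ is locally constant on that side. The activation is *balanced* if $\nu_+(t)=\nu_-(t)$ for every $t$.

Given biases $\beta_1,\dots,\beta_{n_f}$, define

$$\psi_\beta(t)=\int_0^t\big(\sigma(\beta+t')-\sigma(\beta)\big)\,dt',\qquad \Psi(\mathbf w)=\sum_{l=1}^{n_f}\sum_{j\in\mathbb Z^2}\psi_{\beta_l}(w_{l,j}).$$

The function $\Psi$ is convex and nonnegative, and $\nabla\Psi$ applies the biased and centered activation to each entry. We use this prior in two ways.

- **Model (V).** Take $\mathbf K=\mathbf W$ and $g=\Psi$. Then (2.2) is the relaxed CP method.
- **Model (D).** Assume $\vartheta:=\operatorname{Lip}(\sigma)\|\mathbf W\|^2<1$, and consider the two-layer denoiser $D=I-R$ with residual $R=\mathbf W^*\circ\nabla\Psi\circ\mathbf W$. Take $\mathbf K=I$ and $\operatorname{prox}_{sg^*}=R$. Up to the scaling of $\lambda$, (2.2) is then the GraRED-P³ algorithm of [22].

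The next lemma identifies the function $g$ in model (D).

**Lemma 2.3.** *Let $G=\Psi\circ\mathbf W$, $\phi(\mathbf w)=\sup_{\mathbf v}\{G(\mathbf v)-\frac12\|\mathbf v-\mathbf w\|^2\}$, and $g(\mathbf w)=\phi(s\mathbf w)/s$. Then $g$ is convex, $\operatorname{prox}_{sg^*}=R$, and*

$$G\le\phi\le G/(1-\vartheta). \tag{2.7}$$

*For $P=(\mathbf w,\mathbf h)\in\operatorname{gra}\partial g$, the vector $\mathbf v=s\mathbf w+\mathbf h$ satisfies $\mathbf h=R(\mathbf v)$. Moreover,*

$$(1-\vartheta)S\le s\,\rho(P,\tilde P)\le S,\qquad S:=\langle\mathbf W\mathbf v-\mathbf W\tilde{\mathbf v},\nabla\Psi(\mathbf W\mathbf v)-\nabla\Psi(\mathbf W\tilde{\mathbf v})\rangle. \tag{2.8}$$

*Proof.* Both $G$ and $H=\frac12\|\cdot\|^2-G$ are convex. Hence $\phi=H^*-\frac12\|\cdot\|^2$ is convex and $\operatorname{prox}_\phi=\nabla H=D$ [3, Theorem 18.15]. As $sg^*=\phi^*$, Moreau's decomposition gives $\operatorname{prox}_{sg^*}=R$. Therefore $\mathbf h=R(\mathbf v)$ and $s\mathbf w=D(\mathbf v)$.

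The choice $\mathbf v=\mathbf w$ in the supremum gives $G\le\phi$. Since $G\ge0$ has a $\vartheta$-Lipschitz gradient, $\|\nabla G\|^2\le2\vartheta G$. The descent lemma then gives

$$\phi\le G+\frac{\|\nabla G\|^2}{2(1-\vartheta)}\le\frac G{1-\vartheta}.$$

Finally, $s\rho(P,\tilde P)=S-\|R(\mathbf v)-R(\tilde{\mathbf v})\|^2$, and cocoercivity of $R=\nabla G$ bounds the last square by $\vartheta S$. ∎

## 3. Strong convergence of PPP

**Theorem 3.1.** *Let $\sigma$ be an activation. Consider model (V) or (D), with any $\lambda>0$, $\tau s\|\mathbf K\|^2\le1$ and $\eta\in(0,2)$.*

*(i) Suppose that $\sigma$ is balanced. For all filters, biases, $\mathbf A$ and $\mathbf b$ with $\operatorname{zer}\mathcal A\ne\emptyset$, and for every $\mathbf u^0$, the sequence (2.2) converges strongly to the $\mathcal M$-projection of $\mathbf u^0$.*

*(ii) There are a bank $\mathbf W_0$ of five $3\times3$ filters on four-channel images and an inpainting mask $\mathbf A_0$, independent of $\sigma$ and of all parameters, with the following property. Suppose that $\nu_+(\beta)\ne\nu_-(\beta)$. Let all biases equal $\beta$, and let*

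$$\mathbf A=\mathbf A_0,\qquad\mathbf b=\mathbf 0,\qquad\mathbf W=\kappa\mathbf W_0,$$

*where $\kappa\neq0$ has the sign of $\nu_-(\beta)-\nu_+(\beta)$. Then $\operatorname{zer}\mathcal A=\{\mathbf 0\}$. For each $\mathbf y^0$, the set of $\mathbf x^0$ for which $\{\mathbf x^k\}$ does not converge uniformly is open and dense in $\mathcal X$.*

Thus PPP converges strongly on all solvable problems built from $\sigma$ if and only if $\sigma$ is balanced.

### 3.1. Convergence analysis

We say that $g$ satisfies the *quasi-triangle inequality* at $P^*\in\operatorname{gra}\partial g$ if, for every bounded set $\Gamma\subset\operatorname{gra}\partial g$, there is a constant $C$ with

$$\rho(P,\tilde P)\le C\big(\rho(P,P^*)+\rho(\tilde P,P^*)\big)\qquad\text{for all }P,\tilde P\in\Gamma. \tag{3.1}$$

This is a local, operator form of a weakened oddness condition of Brézis and Browder [8]. The proof of the next proposition adapts the comparison of shifted orbits in [2, 8, 9] to the degenerate metric. Its usefulness here comes from the fact that (3.1) survives the addition of the data term and of the skew part of $\mathcal A$.

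**Proposition 3.2.** *Let $g$ and $\mathbf K$ be arbitrary in (1.1). If (3.1) holds at $P^*=(\mathbf K\mathbf x^*,\mathbf y^*)$ for some $\mathbf u^*=(\mathbf x^*,\mathbf y^*)\in\operatorname{zer}\mathcal A$, then (2.2) converges strongly to a zero of $\mathcal A$.*

*Proof.* Put

$$\Delta_k=\|\mathbf u^k-\mathbf u^*\|_{\mathcal M}^2-\|\mathbf u^{k+1}-\mathbf u^*\|_{\mathcal M}^2,\qquad \Delta_{k,l}=\|\mathbf u^k-\mathbf u^l\|_{\mathcal M}^2-\|\mathbf u^{k+1}-\mathbf u^{l+1}\|_{\mathcal M}^2.$$

Both quantities are given by (2.4), because the constant sequence $\mathbf u^*$ and the shifts of $\{\mathbf u^k\}$ satisfy (2.2). In particular, $\sum_k\Delta_k<\infty$ and $\|\mathbf r^k\|_{\mathcal M}\to0$.

By (2.3) and (2.5), the points $P^k$ are bounded. Apply (3.1) to the last term of (2.4), and the triangle inequality to the two squared terms. This gives

$$\Delta_{k,l}\le C(\Delta_k+\Delta_l).$$

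For fixed $i\geq0$, we have $\|\mathbf u^j-\mathbf u^{j+i}\|_{\mathcal M}\to0$ as $j\to\infty$, since $\|\mathbf r^j\|_{\mathcal M}\to0$. Telescoping therefore yields

$$\|\mathbf u^k-\mathbf u^{k+i}\|_{\mathcal M}^2=\sum_{j\ge k}\Delta_{j,j+i}\le2C\sum_{j\ge k}\Delta_j .$$

The right side is independent of $i$ and tends to zero. By (2.1), $\{\mathbf p^k\}$ is a Cauchy sequence in norm. Since $|1-\eta|<1$, (2.2) shows that $\{\mathbf u^k\}$ has the same limit. This limit is a fixed point of the continuous map $\mathcal T$. ∎

*Proof of Theorem 3.1(i).* The entries of vectors in a bounded subset of $\ell^2$ lie in a compact interval. Summing Lemma A.1 over all entries gives (3.1) for $\Psi$ at every point of its graph. By (2.8), the same holds for $g$ in model (D). Proposition 3.2 gives $\mathbf u^k\to\mathbf u^\infty\in\operatorname{zer}\mathcal A$.

To identify the limit, let $\mathbf u$ be another zero and apply (2.4) to the constant sequences $\mathbf u$ and $\mathbf u^\infty$. All terms on the right vanish. By Lemma A.1, there are two cases.

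- If $\sigma$ is strictly increasing, then $\mathbf u-\mathbf u^\infty=(\mathbf z,\mathbf 0)$ with $\mathbf A\mathbf z=\mathbf 0$ and $\mathbf W\mathbf z=\mathbf 0$. In model (D) this follows from (2.8) and $\mathbf h=R(\mathbf v)$. In both models, $\mathbf K^*\mathbf h^k$ lies in the range of $\mathbf W^*$.
- If $\sigma$ is constant, then $g=0$, $\mathbf h^k=\mathbf 0$, and $\mathbf u-\mathbf u^\infty=(\mathbf z,\mathbf 0)$ with $\mathbf A\mathbf z=\mathbf 0$.

In either case, (2.3) gives $\langle\mathbf r^k,\mathbf u-\mathbf u^\infty\rangle_{\mathcal M}=0$. Summing over $k$ gives $\langle\mathbf u^0-\mathbf u^\infty,\mathbf u-\mathbf u^\infty\rangle_{\mathcal M}=0$, so

$$\|\mathbf u-\mathbf u^0\|_{\mathcal M}^2=\|\mathbf u^\infty-\mathbf u^0\|_{\mathcal M}^2+\|\mathbf u-\mathbf u^\infty\|_{\mathcal M}^2.$$

By (2.1), the last term is positive unless $\mathbf u=\mathbf u^\infty$. ∎

**Remark 1.** This proof uses only that $\mathbf W$ is bounded and linear. It covers frames and other analysis operators, and it needs no injectivity or closed range assumption.

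### 3.2. An inpainting counterexample

Write a four-channel image as $\mathbf x=(v,\xi_1,\xi_2,\omega)$, with column index $i$ and row index $j$. Define

$$\begin{aligned}E_1\mathbf x(i,j)&=v(i-1,j)-2v(i,j)+v(i+1,j)-\xi_1(i,j),\\E_2\mathbf x(i,j)&=v(i,j-1)-2v(i,j)-\xi_2(i,j)-\omega(i,j),\\\mathbf W_0\mathbf x&=(E_1\mathbf x,\,-E_1\mathbf x,\,E_2\mathbf x,\,-E_2\mathbf x,\,\omega).\end{aligned} \tag{3.2}$$

For $m\ge0$, put

$$r_m=m^3+2m,\qquad N_m=(m+1)^3-m^3,\qquad l_{m+1}=r_m+N_m=r_{m+1}-2.$$

Whenever an index $n\ge0$ is in use, $m$ denotes $\lfloor n^{1/3}\rfloor$, and

$$\theta_n=\frac{n-m^3}{N_m}\in[0,1),\qquad i_n=\theta_nr_m+(1-\theta_n)l_{m+1}.$$

As $n$ runs from $m^3$ to $(m+1)^3-1$, the column $i_n$ runs from $l_{m+1}$ down to $r_m+1$. The following entries are *missing*:

- for $n\ge0$: $v(i_n,j)$ with $0\le j\le n^2$, together with $\xi_2(i_n,0)$ and $\omega(i_n,n^2+1)$;
- for $m\ge1$: $v(r_m,j)$ with $-m\le j\le0$, together with $\xi_2(r_m,-m)$ and $\xi_2(r_m,1)$;
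- all $\xi_1(i,j)$ with $j\ne0$, together with $\xi_1(r_m,0)$ and $\xi_1(l_{m+1},0)$ for $m\ge0$.

All other entries are *observed*. The mask $\mathbf A_0$ sets the missing entries to zero.

The first four filters make $v$ nearly piecewise affine along row $0$, and make it nearly halve from row to row inside each missing column. Column $r_m$ then carries a spot of amplitude $2^ma_m$, where $a_m=v(r_m,0)$. Column $i_n$ passes the number $\theta_na_m-(1-\theta_n)a_{m+1}$, attenuated by $2^{-n^2}$, to the fifth filter, which mainly penalizes positive values. These penalties take effect one after another, and each turns the iterate slightly from spot $m$ towards spot $m+1$.

The idea of rotating through an orthonormal sequence with little loss of norm is classical; see Baillon [1] and Hundal [18]. The following lemma, proved in Appendix B, says that (3.2) realizes such a rotation.

**Lemma 3.3.** *There are images $\mathbf z_n$, unit vectors $\mathbf e_n$ $(n\ge1)$, and an absolute constant $C$ with the following properties.*

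*(a) $\mathbf A_0\mathbf z_n=\mathbf 0$, $\|\mathbf z_n-\mathbf e_n\|\le Cm^{-4}$, and $\|\mathbf e_n\|_{\ell^1}\le C$. Each pixel lies in the support of only finitely many $\mathbf e_n$.*

*(b) The vector $m^4\mathbf W_0\mathbf z_n$ has at most $Cm^2$ nonzero entries. All of them lie between $-C2^{-(m-1)^6}$ and $C2^{-(n+1)^2}$.*

*(c) If $\varepsilon\ge0$ and all entries of $\pm\mathbf A_0\mathbf x$ and $\mathbf W_0\mathbf x$ are at most $\varepsilon$, then*

$$\langle\mathbf x,\mathbf e_{n+1}\rangle\ge\langle\mathbf x,\mathbf e_n\rangle-Cm^{-4}\|\mathbf x\|-C2^{n^2+m}\varepsilon.$$

*(d) If the hypothesis of (c) holds with $\varepsilon=0$, then $\mathbf x=\mathbf 0$.*

*Proof of Theorem 3.1(ii).* In model (V), put $\mathbf B=\kappa^{-1}I$ and $\psi(t)=\psi_\beta(\kappa t)$. In model (D), put $\mathbf B=\mathbf W_0$ and $\psi(t)=\psi_\beta(s\kappa t)$. Using (2.7) in the second case, we have

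$$\mathbf B\mathbf K=\mathbf W_0,\qquad c\sum_\iota\psi\big((\mathbf B\mathbf w)_\iota\big)\le g(\mathbf w)\le C\sum_\iota\psi\big((\mathbf B\mathbf w)_\iota\big), \tag{3.3}$$

where $\iota$ runs over all entries. Let $q=1+\min\{\nu_+(\beta),\nu_-(\beta)\}\ge2$. By the choice of the sign of $\kappa$, on each bounded range of $t\ge0$,

$$ct^q\le\psi(t)\le Ct^q,\qquad\psi(-t)\le Ct^{q+1}. \tag{3.4}$$

The functions $f,g,g^*$ are nonnegative and vanish at the origin, so $\mathbf 0\in\operatorname{zer}\mathcal A$. Conversely, if $(\mathbf x,\mathbf y)$ is a zero, then $f(\mathbf x)=g(\mathbf K\mathbf x)=0$. Lemma 3.3(d) gives $\mathbf x=\mathbf 0$. Since $0\le g\le C\|\cdot\|^2$, we get $\mathbf y\in\partial g(\mathbf 0)=\{\mathbf 0\}$.

From now on, constants may depend on the parameters and on an upper bound for $\|\mathbf u^0\|$, but not on $n$ or $k$. By (2.5), and by (2.6) with $\mathbf u=\mathbf 0$,

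$$\|\mathbf p^k\|\le C,\qquad\|\mathbf u^k\|_{\mathcal M}\le C,\qquad\sum_k\|\mathbf u^k-\mathbf p^k\|_{\mathcal M}^2\le C. \tag{3.5}$$

Set $T_n=2^{q(n^2+n)}$. Let $\bar{\mathbf u}_n$ and $\bar{\mathbf p}_n=(\bar{\mathbf d}_n,\bar{\mathbf h}_n)$ be the averages of $\mathbf u^k$ and $\mathbf p^k$ over the window $T_{n-1}\le k<T_n$, which contains at least $T_n/2$ indices. Define

$$J(\mathbf u,\mathbf z)=\tau\langle\mathbf u,(\mathbf z,\mathbf 0)\rangle_{\mathcal M}=\langle\mathbf x,\mathbf z\rangle-\tau\langle\mathbf y,\mathbf K\mathbf z\rangle.$$

*Step 1: the images $\mathbf z_n$ have small cost.* By Lemma 3.3(b), (3.3) and (3.4),

$$g(m^4\mathbf K\mathbf z_n)\le Cm^2\big(2^{-q(n+1)^2}+2^{-(q+1)(m-1)^6}\big),\qquad g(-m^4\mathbf K\mathbf z_n)\le Cm^22^{-q(m-1)^6}.$$

We have $n^2+n\le(m+1)^6$, and $(q+1)(m-1)^6-q(m+1)^6\sim m^6$. Therefore

$$T_n\,g(m^4\mathbf K\mathbf z_n)\le C,\qquad g(\pm m^4\mathbf K\mathbf z_n)\le C. \tag{3.6}$$

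*Step 2: correlation with $\mathbf z_n$ persists until time $T_n$.* Take $\mathbf u=(m^4\mathbf z_n,\mathbf 0)$. Since $\mathbf A_0\mathbf z_n=\mathbf 0$, the Fenchel–Young inequality gives $\mathcal G(\mathbf p^k,\mathbf u)\ge-g(m^4\mathbf K\mathbf z_n)$. By (2.6) and (3.6),

$$\|\mathbf u^l-\mathbf u\|_{\mathcal M}^2\le\|\mathbf u^k-\mathbf u\|_{\mathcal M}^2+C\qquad(k\le l\le T_n).$$

Expanding both squares, using (3.5), and dividing by $m^4$, we obtain

$$J(\mathbf u^l,\mathbf z_n)\ge J(\mathbf u^k,\mathbf z_n)-Cm^{-4}\qquad(k\le l\le T_n). \tag{3.7}$$

*Step 3: the averages turn towards $\mathbf e_{n+1}$.* Sum (2.6) over the $n$th window with $\mathbf u=(\mathbf 0,\mathbf y)$ and $\|\mathbf y\|\le1$. Convexity of the gap gives

$$\lambda f(\bar{\mathbf d}_n)+g^*(\bar{\mathbf h}_n)+\sup_{\|\mathbf y\|\le1}\big\{\langle\mathbf K\bar{\mathbf d}_n,\mathbf y\rangle-g^*(\mathbf y)\big\}\le\frac C{T_n}. \tag{3.8}$$

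All three terms are nonnegative, and the supremum equals $\inf_{\mathbf w}\{g(\mathbf w)+\|\mathbf K\bar{\mathbf d}_n-\mathbf w\|\}$. Hence some $\mathbf w$ satisfies $g(\mathbf w)\le C/T_n$ and $\|\mathbf K\bar{\mathbf d}_n-\mathbf w\|\le C/T_n$.

By (3.4) and convexity, $\psi(t)\ge c\min\{t^q,t\}$ for $t\ge0$. So (3.3) shows that every entry of $\mathbf B\mathbf w$, and hence of $\mathbf W_0\bar{\mathbf d}_n$, is at most $CT_n^{-1/q}$. Also, $\|\mathbf A_0\bar{\mathbf d}_n\|\le CT_n^{-1/2}\le CT_n^{-1/q}$.

Apply Lemma 3.3(c) with $\varepsilon=C2^{-n^2-n}$. Since $2^{m-n}\le Cm^{-4}$, it gives

$$\langle\bar{\mathbf d}_n,\mathbf e_{n+1}\rangle\ge\langle\bar{\mathbf d}_n,\mathbf e_n\rangle-Cm^{-4}. \tag{3.9}$$

*Step 4: the losses are summable.* Let $n'\in\{n,n+1\}$. By (3.5), $\|\bar{\mathbf u}_n-\bar{\mathbf p}_n\|_{\mathcal M}\le CT_n^{-1/2}$. The Fenchel–Young inequality, (3.6) and (3.8) give $|\langle\bar{\mathbf h}_n,\mathbf K\mathbf z_{n'}\rangle|\le Cm^{-4}$. Together with Lemma 3.3(a), these bounds imply

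$$|J(\bar{\mathbf u}_n,\mathbf z_{n'})-\langle\bar{\mathbf d}_n,\mathbf e_{n'}\rangle|\le Cm^{-4}. \tag{3.10}$$

Apply (3.7) to $\mathbf z_{n+1}$, and average $k$ over the $n$th window and $l$ over the next one. With (3.10) and (3.9), this gives

$$\langle\bar{\mathbf d}_{n+1},\mathbf e_{n+1}\rangle\ge\langle\bar{\mathbf d}_n,\mathbf e_n\rangle-Cm^{-4}.$$

To start this recursion at an index $n_0$, apply (3.7) to $\mathbf z_{n_0}$ with $k=0$ and average $l$ over the $n_0$th window. Since $\sum_{n\ge n_0}m^{-4}\le Cn_0^{-1/3}$, we conclude that

$$\langle\bar{\mathbf d}_n,\mathbf e_n\rangle\ge\langle\mathbf x^0-\tau\mathbf K^*\mathbf y^0,\mathbf e_{n_0}\rangle-Cn_0^{-1/3}\qquad(n\ge n_0). \tag{3.11}$$

*Step 5: conclusion.* Given $\mathbf x^0$, $\mathbf y^0$ and $\delta\in(0,1]$, replace $\mathbf x^0$ by $\mathbf x^0+\delta\mathbf e_{n_0}$. The constant in (3.11) can be kept fixed, and $\mathbf e_{n_0}\rightharpoonup\mathbf 0$. Hence the right side of (3.11) exceeds $\delta/2$ when $n_0$ is large.

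Suppose that the resulting sequence $\{\mathbf x^k\}$ converged uniformly. Then $\mathbf d^k=\mathbf x^k+(\mathbf x^{k+1}-\mathbf x^k)/\eta$ and its averages $\bar{\mathbf d}_n$ would converge uniformly to an image vanishing at infinity. Lemma 3.3(a) would give $\langle\bar{\mathbf d}_n,\mathbf e_n\rangle\to0$, a contradiction. This proves density.

By (2.5), the set of $\mathbf x^0$ for which $\{\mathbf x^k\}$ is uniformly Cauchy is closed. This proves openness. ∎

### 3.3. Compared with HPPP and restarted HPPP

For balanced activations, PPP has the same strong limit as HPPP with $\mathbf a=\mathbf u^0$. On the problem of Theorem 3.1(ii), HPPP converges strongly to $\mathbf 0$ by [22], while PPP generically does not.

The restarted HPPP algorithm of [22] runs $Q$ steps of (1.3) from the current anchor and takes the result as the next anchor. It loses this advantage.

**Proposition 3.4.** *In the setting of Theorem 3.1(ii), fix $Q\ge1$ and $\mu_1,\dots,\mu_Q\in[0,1)$. For each $\mathbf y^0$, the primal iterates of restarted HPPP fail to converge uniformly for a dense set of $\mathbf x^0$.*

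*Proof.* Let $\mathbf u^k$ now denote the $k$th anchor, and let $\mathbf v^0=\mathbf u^k,\dots,\mathbf v^Q=\mathbf u^{k+1}$ be the inner iterates. Put

$$\alpha_i=\prod_{l=i+1}^Q(1-\mu_l)>0,\qquad\alpha=\sum_{i<Q}\alpha_i,\qquad\mathbf p^k=\frac1\alpha\sum_{i<Q}\alpha_i\mathcal T\mathbf v^i.$$

Convexity of $\|\cdot-\mathbf u\|_{\mathcal M}^2$ and (2.6) with $\eta=1$ give, by induction over the inner steps,

$$\|\mathbf u^{k+1}-\mathbf u\|_{\mathcal M}^2\le\|\mathbf u^k-\mathbf u\|_{\mathcal M}^2-\sum_{i<Q}\alpha_i\big(2\mathcal G(\mathcal T\mathbf v^i,\mathbf u)+\|\mathbf v^i-\mathcal T\mathbf v^i\|_{\mathcal M}^2\big).$$

Since $\|\mathbf v^{i+1}-\mathbf u^k\|_{\mathcal M}\le\|\mathcal T\mathbf v^i-\mathbf u^k\|_{\mathcal M}$, we also have $\|\mathbf p^k-\mathbf u^k\|_{\mathcal M}\le\sum_{i<Q}\|\mathbf v^i-\mathcal T\mathbf v^i\|_{\mathcal M}$. Thus (2.6) holds with $2\alpha$ in place of $2\eta$ and with some $c>0$ in place of $\eta(2-\eta)$. Moreover, $\|\mathbf v^i\|_{\mathcal M}\le\|\mathbf u^0\|_{\mathcal M}$, so $\|\mathbf p^k\|\le C$ by (2.1).

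Steps 1–4 above use no other property of the iteration, and (3.11) follows. If the primal iterates converged uniformly, then by (1.3) so would the primal parts of $\mathcal T\mathbf v^i$ and of $\mathbf p^k$. The density argument of Step 5 now applies. ∎

## 4. Examples

The distinction between weak and strong convergence disappears on a finite image, so we give analytic examples in place of experiments.

### 4.1. Common activations

Leaky ReLU, ELU, softplus, the logistic function, $\tanh$, and linear splines with positive slopes are balanced. A nonconstant activation with a flat piece is not balanced. This applies to ReLU, and also to soft thresholding and clipping, for which the counterexample places the bias at a corner.

Strict monotonicity is not sufficient. The function equal to $\tanh^3t$ for $t\ge0$ and to $\tanh^5t$ for $t\le0$ is strictly increasing and $C^2$, but it is not balanced.

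Since $\|E_1\|^2\le17$ and $\|E_2\|^2\le11$, we have $\|\mathbf W_0\|^2\le57$. Theorem 3.1(ii) therefore applies to GraRED-P³ with the proximal denoiser

$$D(\mathbf x)=\mathbf x-\tfrac1{64}\mathbf W_0^*\operatorname{ReLU}(\mathbf W_0\mathbf x).$$

This denoiser is positively homogeneous, and its residual is the gradient of the convex RED functional $\frac12\langle\mathbf x,\mathbf x-D(\mathbf x)\rangle$. Giving the ReLU any slope in $(0,1]$ on the negative axis restores strong convergence. Arranging the four channels in $2\times2$ blocks turns the example into a grayscale one with convolutions of stride two.

### 4.2. Total variation

Let $g(\mathbf w)=\sum_{j\in\mathbb Z^2}|w_j|$, where $|\cdot|$ is the Euclidean norm at one pixel. Taking $\mathbf K$ to be the discrete gradient gives isotropic TV.

**Proposition 4.1.** *Let $\mathbf A$ and $\mathbf K$ be bounded and linear. Suppose that some $(\mathbf x^*,\mathbf y^*)\in\operatorname{zer}\mathcal A$ satisfies $(\mathbf K\mathbf x^*)_j\ne0$ at each of the finitely many pixels where $|y_j^*|=1$. Then PPP converges strongly.*

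*Proof.* On $\operatorname{gra}\partial g$ we have $|h_j|\le1$ and $w_j=|w_j|h_j$. The contribution of pixel $j$ to $\rho$ is therefore

$$\rho_j(P,\tilde P)=(|w_j|+|\tilde w_j|)\big(1-\langle h_j,\tilde h_j\rangle\big).$$

If $|y_j^*|<1$, then $\rho_j(P,P^*)\ge(1-|y_j^*|)|w_j|$, whereas $\rho_j(P,\tilde P)\le2(|w_j|+|\tilde w_j|)$. The factors $1-|y_j^*|$ at these pixels are bounded away from zero, because $\mathbf y^*\in\ell^2$.

If $|y_j^*|=1$, put $t=1-\langle h_j,y_j^*\rangle$ and $\tilde t=1-\langle\tilde h_j,y_j^*\rangle$. Then $|h_j-y_j^*|^2\le2t$ and $|\tilde h_j-y_j^*|^2\le2\tilde t$, so

$$1-\langle h_j,\tilde h_j\rangle=t+\tilde t-\langle h_j-y_j^*,\tilde h_j-y_j^*\rangle\le2(t+\tilde t).$$

Also $\rho_j(P,P^*)\ge|(\mathbf K\mathbf x^*)_j|\,t$, and likewise for $\tilde P$.

On bounded sets, (3.1) thus holds at each pixel with one common constant. Sum over $j$ and apply Proposition 3.2. ∎

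### 4.3. Image deblurring

The loss of uniform convergence in Theorem 3.1(ii) cannot occur when the degradation is a nonzero, finitely supported blur applied to each channel. Such a blur is injective, because its Fourier transform vanishes only on a null set.

**Proposition 4.2.** *If $\mathbf A$ is an injective convolution and $(\mathbf x^*,\mathbf y^*)\in\operatorname{zer}\mathcal A$, then $\mathbf x^k\to\mathbf x^*$ uniformly, for any $g$ and $\mathbf K$.*

*Proof.* By (2.4) and (2.5), $\{\mathbf d^k\}$ is bounded and $\mathbf A(\mathbf d^k-\mathbf x^*)\to\mathbf 0$. Let $\mathbf e$ be the unit impulse in one channel, and let $\varepsilon>0$. The range of $\mathbf A^*$ is dense, so $\|\mathbf e-\mathbf A^*\mathbf t\|\le\varepsilon$ for some $\mathbf t$. By shift invariance, every entry of $\mathbf d^k-\mathbf x^*$ in that channel has modulus at most

$$\|\mathbf t\|\,\|\mathbf A(\mathbf d^k-\mathbf x^*)\|+\varepsilon\|\mathbf d^k-\mathbf x^*\|.$$

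Hence $\mathbf d^k\to\mathbf x^*$ uniformly, and (2.2) gives the claim. ∎

## 5. Conclusions

For two-layer convolutional priors, the activation decides whether an anchor is ever needed for strong convergence. With a balanced activation, PPP already has the strong limit that HPPP provides. With any other activation, five small filters and an inpainting mask make PPP and periodically restarted HPPP fail.

We have not classified deeper networks. We also do not know whether strict complementarity can be dropped from Proposition 4.1, or whether ReLU priors always give strong convergence in deblurring.

## Appendix A. Balanced activations

The following lemma is an elementary one-dimensional case of the known link between doubling measures and Bregman quasi-distances [14]. Put $\rho_\sigma(t,t')=(t-t')(\sigma(t)-\sigma(t'))$.

**Lemma A.1.** *A balanced activation is constant or strictly increasing. For every compact interval $\mathcal I$, there is a constant $C$ such that*

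$$\rho_\sigma(t,t')\le C\big(\rho_\sigma(t,t^*)+\rho_\sigma(t',t^*)\big)\qquad(t,t',t^*\in\mathcal I).$$

*Proof.* If $\sigma$ is constant on some interval, it is constant on a whole analytic piece. Balance at the endpoints makes it constant on the adjacent pieces, and hence on $\mathbb R$. The inequality is then trivial.

Otherwise, $\sigma$ is strictly increasing and all orders are finite. Only finitely many points $t_i\in\mathcal I$ have order $\nu_i>1$. Put $\pi(t)=\prod_i(t-t_i)^{\nu_i-1}$. By balance, $\sigma'/|\pi|$ has finite positive one-sided limits at every point of $\mathcal I$. Thus $c|\pi|\le\sigma'\le C|\pi|$ almost everywhere on $\mathcal I$.

On polynomials of degree at most $\deg\pi$, the $L^1$ norms over $[0,1]$, $[0,\frac12]$ and $[\frac12,1]$ are equivalent. By an affine change of variable, the increment of $\sigma$ over any $[t,t']\subset\mathcal I$ is at most a fixed multiple of its increment over either half.

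One of the two intervals joining $t^*$ to $t$ and to $t'$ contains a half of $[t,t']$. The inequality follows. ∎

## Appendix B. Estimates for the mask

*Proof of Lemma 3.3.* For a sequence $a=(a_m)_{m\ge1}$, set $a_0=0$ and

$$\ell_n(a)=\theta_na_m-(1-\theta_n)a_{m+1}.$$

Define an image $X(a)$ by

$$\begin{aligned}v(r_m,j)&=2^{-j}a_m&&(-m\le j\le0),\\v(i_n,j)&=2^{-j}\ell_n(a)&&(0\le j\le n^2),\\\omega(i_n,n^2+1)&=2^{-n^2}\ell_n(a).\end{aligned}$$

All other entries of $v$ and $\omega$ are zero, and $\xi_1,\xi_2$ are determined by $E_1X(a)=E_2X(a)=0$.

Along row $0$, the channel $v$ takes the values $-a_m,0,a_m$ on $[l_m,r_m]$ and is affine on $[r_m,l_{m+1}]$. Hence $\xi_1$ vanishes wherever it is observed. The halving along the columns shows the same for $\xi_2$. Thus $\mathbf A_0X(a)=\mathbf 0$, and the only possibly nonzero entries of $\mathbf W_0X(a)$ are the numbers $2^{-n^2}\ell_n(a)$.

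*Proof of (a).* Let $\delta_m$ be the $m$th unit sequence, and let $\chi_m$ be the part of $X(\delta_m)$ in the rows $j<0$. Its nonzero entries are $\xi_2(r_m,-m)=-2^{m+1}$ and, for $1\le j\le m$,

$$v(r_m,-j)=\xi_1(r_m\pm1,-j)=2^j,\qquad\xi_1(r_m,-j)=-2^{j+1}.$$

The $\chi_m$ have disjoint supports, and $\gamma_m:=\|\chi_m\|$ satisfies

$$2^m\le\gamma_m\le\|\chi_m\|_{\ell^1}\le12\cdot2^m.$$

The rest of $X(\delta_m)$ occupies at most $Cm^2$ columns, and its entries in row $j\ge0$ have modulus at most $C2^{-j}$. Hence $\|X(\delta_m)-\chi_m\|\le Cm$. Put

$$\zeta_n=(1-\theta_n)\chi_m+\theta_n\chi_{m+1},\qquad\mathbf e_n=\frac{\zeta_n}{\|\zeta_n\|},\qquad\mathbf z_n=\frac{X\big((1-\theta_n)\delta_m+\theta_n\delta_{m+1}\big)}{\|\zeta_n\|}.$$

Since $\|\zeta_n\|\ge2^{m-1}$ and $m2^{-m}\le Cm^{-4}$, part (a) follows.

*Proof of (b).* For $a=(1-\theta_n)\delta_m+\theta_n\delta_{m+1}$,

$$\ell_{n'}(a)=\begin{cases}-(1-\theta_{n'})(1-\theta_n),&(m-1)^3\le n'<m^3,\\\theta_{n'}-\theta_n,&m^3\le n'<(m+1)^3,\\\theta_{n'}\theta_n,&(m+1)^3\le n'<(m+2)^3,\\0,&\text{otherwise.}\end{cases}$$

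At most $Cm^2$ of these numbers are nonzero, and all have modulus at most one. They are positive only if $n'\ge n+1$, and nonzero only if $n'\ge(m-1)^3$. Since $m^4/\|\zeta_n\|\le C$, part (b) follows.

*Proof of (c).* The hypothesis says that $|E_1\mathbf x|\le\varepsilon$, $|E_2\mathbf x|\le\varepsilon$ and $\omega\le\varepsilon$ everywhere, and that all observed entries have modulus at most $\varepsilon$. Put $a_m=\langle\mathbf x,\chi_m\rangle/\gamma_m^2$. We first show that

$$\ell_n(a)\le C2^{n^2}\varepsilon. \tag{B.1}$$

For $-m<j\le0$, the bound on $E_2\mathbf x$ gives $|v(r_m,j-1)-2v(r_m,j)|\le3\varepsilon$. Summing a geometric series,

$$|2^{-j}v(r_m,-j)-v(r_m,0)|\le3\varepsilon\qquad(1\le j\le m).$$

The bounds on $E_1\mathbf x$ and $E_2\mathbf x$ determine the entries of $\xi_1,\xi_2$ on the support of $\chi_m$ from these values, up to $O(\varepsilon)$, because every other entry involved is observed. So each entry of $\mathbf x$ on that support equals the corresponding entry of $\chi_m$ times $v(r_m,0)+O(\varepsilon)$. Therefore $a_m=v(r_m,0)+O(\varepsilon)$.

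The bound on $E_1\mathbf x$ at $(r_{m+1}-1,0)$ now gives $v(l_{m+1},0)=-a_{m+1}+O(\varepsilon)$. Strictly between $r_m$ and $l_{m+1}$, the second differences of $v(\cdot,0)$ have modulus at most $2\varepsilon$. Comparison with the affine interpolant gives

$$v(i_n,0)=\ell_n(a)+O(N_m^2\varepsilon).$$

In column $i_n$, the bounds on $E_2\mathbf x$ and $\omega$ give $v(i_n,n^2)\le5\varepsilon$ and

$$v(i_n,j-1)+3\varepsilon\le2\big(v(i_n,j)+3\varepsilon\big)\qquad(1\le j\le n^2).$$

Hence $v(i_n,0)\le8\cdot2^{n^2}\varepsilon$. Since $N_m^2\le C2^{n^2}$, this proves (B.1).

Now work in the plane with orthonormal basis $\chi_m/\gamma_m$, $\chi_{m+1}/\gamma_{m+1}$. The polar angle of $\zeta(\theta)=(1-\theta)\chi_m+\theta\chi_{m+1}$ has derivative $\gamma_m\gamma_{m+1}/\|\zeta(\theta)\|^2\in(0,C]$ for $\theta\in[0,1]$. Moreover, $\zeta_{n+1}=\zeta(\theta_n+1/N_m)$, including when $n+1=(m+1)^3$. Thus

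$$\mathbf e_{n+1}=\cos\varphi\;\mathbf e_n+\sin\varphi\;\mathbf e_n^\perp,\qquad0\le\varphi\le\min\{\pi/2,Cm^{-2}\},$$

where $\mathbf e_n^\perp$ has coordinates $(-\theta_n\gamma_{m+1},(1-\theta_n)\gamma_m)/\|\zeta_n\|$. By (B.1),

$$\langle\mathbf x,\mathbf e_n^\perp\rangle=-\frac{\gamma_m\gamma_{m+1}}{\|\zeta_n\|}\,\ell_n(a)\ge-C2^{n^2+m}\varepsilon.$$

Since $1-\cos\varphi\le Cm^{-4}$, part (c) follows.

*Proof of (d).* If $\varepsilon=0$, the same relations give $\mathbf x=X(a)$ with $a_m=v(r_m,0)$, and $\ell_n(a)\le0$ for every $n\ge0$. Taking $n=0$ gives $a_1\ge0$. Taking $n=(m+1)^3-1$ gives $a_{m+1}\ge(N_m-1)a_m$ for $m\ge1$. The sequence $a$ is therefore nonnegative and nondecreasing. It is also square summable, so $a=0$ and $\mathbf x=\mathbf 0$. ∎
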